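# Blind Tree Search: A Sharp Threshold for Black-box Optimization with Anonymous Feedback and Unknown Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study black-box optimization when every evaluation returns after a random delay and without a time stamp, so that the optimizer sees only the sum of the values arriving in each round. An optimizer that knows the delay law can use it to unmix these sums. We ask whether an optimizer that does not know the law can do equally well, and show that the answer changes abruptly at the error level $T^{-1/(2d+2)}$. Here $T$ is the horizon, $d$ is the near-optimality dimension, and the delays follow an arbitrary law on $\{0,\dots,T\}$ in a system at steady state.

We propose Blind Tree Search ($\mathsf{BTS}$), which uses the top of the search tree to probe the delay law at random frequencies. Whenever an optimizer tailored to the law achieves simple regret a polylogarithmic factor below the critical level, $\mathsf{BTS}$ matches it, up to logarithmic factors in the regret and the number of rounds. A polylogarithmic factor above that level, adaptation fails completely. We construct a family of laws on which tailored optimizers achieve regret $\tilde O(T^{-1/(2d+2)})$, while no single optimizer achieves any polynomial rate.

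## 1 Introduction

Black-box optimization is the task of locating
$$x^*\in\arg\max_{x\in\mathcal X}f(x)$$
from noisy evaluations of $f$. Hierarchical tree search solves it under local smoothness alone. After $T$ evaluations its error is $\tilde O(T^{-1/(d+2)})$, where $d$ is the near-optimality dimension (Bubeck et al., 2011; Grill et al., 2015).

**Approaches to Delayed Feedback.** Wang et al. (2021a) introduced Procrastinated Tree Search ($\mathsf{PCTS}$), which carries the delayed confidence bounds of Joulani et al. (2013) over to trees. Liu et al. (2026a) obtained nearly optimal cumulative regret for Lipschitz bandits with stochastic delays, and Liu et al. (2026b) treated arbitrary delay sequences. In these works every feedback identifies the point that produced it. The algorithm can simply use whatever has arrived, and it has no need for the delay law.

**Anonymous Oracle.** Wang et al. (2021a) close by asking for tree search with *anonymous* delayed feedback, motivated by privacy, and for lower bounds. The standard model is due to Pike-Burke et al. (2018): only the sum of the feedbacks arriving in a round is revealed. For finitely many arms, their algorithm repeats an arm until most arriving feedback belongs to it. Cesa-Bianchi et al. (2018) use this principle against adversaries, and Wang et al. (2021b) make the repetition length adaptive. With mean delay $\tau$, repetition examines about $T/\tau$ points.

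Repetition is wasteful, because the expected sums are a convolution of the queried values with the delay law. An *informed* optimizer, which knows this law, can interleave many more points and then deconvolve. In practice the law is unknown, and anonymity hides the individual delays from which one would estimate it. The law may also have as many parameters as there are rounds. We ask when a *blind* optimizer can nevertheless match the informed one, law by law.

**Table 1:** Optimizers for delayed feedback. Logarithmic factors are omitted.

| Algorithm | Domain | Anonymous | Guarantee |
|---|---|---|---|
| $\mathsf{PCTS}$ (Wang et al., 2021a) | Tree | No | Simple regret $((1+\tau)/T)^{1/(d+2)}$ |
| DLPP (Liu et al., 2026a) | Metric space | No | Cumulative regret $T^{\frac{d+1}{d+2}}+$ median delay |
| ODAAF (Pike-Burke et al., 2018) | $K$ arms | Yes | Cumulative regret $\sqrt{KT}+K\tau$, with $\tau$ known |
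| $\mathsf{BTS}$ | Tree | Yes | The informed minimax simple regret of each law, whenever it is below $T^{-1/(2d+2)}$ |

**Our Contributions.**

1. *Algorithmic:* We design a tree search that learns how to multiplex its queries through an unknown delay law (Section 3.1). It needs no time-stamped data and no assumption on the shape of the law.

2. *Adaptation:* We prove that it matches every informed optimizer whose regret is below $T^{-1/(2d+2)}$, up to logarithmic factors (Theorem 1). In particular, knowing the law gives no polynomial advantage when the mean delay is below $T^{(d+2)/(2d+2)}$.

3. *Impossibility:* We prove that the threshold is sharp. Immediately above it, the blind regret jumps to $1/\mathrm{polylog}(T)$ (Theorem 2).

## 2 Background and Problem Formulation

**Structure of the Objective Function.** We are given a binary hierarchical partition of $\mathcal X$. The root is $\mathcal X$, every cell splits into two nonempty children, and every cell has a fixed representative point. We write $f^*=\max f$ and use the local smoothness condition of Grill et al. (2015).

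**Assumption 1 (Local Smoothness and Near-optimality Dimension).** The function $f:\mathcal X\to[0,1]$ has a maximizer $x^*$ such that, for every depth $h\ge0$:

1. $f\ge f^*-\nu\rho^h$ on the depth-$h$ cell containing $x^*$;
2. at most $C_0\rho^{-dh}$ cells of depth $h$ contain a point with $f\ge f^*-2\nu\rho^h$.

We denote this class by $\mathcal F$. The parameters $\nu>0$, $\rho\in(0,1)$, $d$ and $C_0$ are fixed and known, and $C_0$ is sufficiently large in terms of $(\nu,\rho)$. We assume
$$0<d<\bar d:=\ln2/\ln(1/\rho).$$
For Lipschitz functions on a cube with the usual partition, $\bar d$ is the dimension of the cube.

**Assumption 2 (Anonymous Delays at Steady State).** The query $x_s$ of round $s$ produces a value $y_s\in[0,1]$, drawn from a distribution that depends only on $x_s$ and has mean $f(x_s)$. It also produces an independent delay $\tau_s$ with law $p$ on $\{0,\dots,T\}$. At the end of round $t\ge1$, the optimizer sees only
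$$Y_t=\sum_{s:\,s+\tau_s=t}y_s .$$
The system is already running when the optimizer takes over: a default point $x_0$ was queried in all rounds $s\le0$.

**Informed Regret: Performance Metric.** An optimizer finally recommends a point $x^{\rm out}$. Its expected simple regret is $\mathbb E[f^*-f(x^{\rm out})]$. Our benchmark is
$$\epsilon_T^*(p)=\inf_{\text{optimizers}}\ \sup_{f\in\mathcal F,\ \text{oracles}}\mathbb E[f^*-f(x^{\rm out})],$$
where the infimum is over all randomized $T$-round optimizers, which may depend on $p$.

**Notation.** We put $L=\ln T$ and $N=3T$, and take $T$ sufficiently large. The symbols $\lesssim$, $\asymp$, $c$ and $C$ hide constants that depend on $\mathcal F$ but never on $p$ or $T$. "With high probability" means with failure probability at most $T^{-A}$, for any prescribed constant $A$. The norm $\|\cdot\|$ is Euclidean.

Vectors are indexed by $\mathbb Z_N$, and $*$ is cyclic convolution. For the $N$ frequencies $\xi\in\frac{2\pi}N\mathbb Z_N$, we write $\hat v(\xi)=\sum_sv_se^{-\mathrm i\xi s}$. Thus $\sum_\xi|\hat v(\xi)|^2=N\|v\|^2$.

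## 3 $\mathsf{BTS}$: Blind Tree Search

We first describe the framework. We then identify what a delay law allows, show how to reach it without knowing the law, and show where this becomes impossible. All proofs are in the appendices.

### 3.1 Algorithmic Framework

$\mathsf{BTS}$ works in *blocks* of $2N$ rounds. Within a block, the queries are drawn independently from distributions that are fixed beforehand and repeat with period $N$. Only the last $N$ observations are kept. They form a vector $Y$ with $\mathbb EY=p*\bar f$, where $\bar f_s$ is the mean value queried at position $s$.

To evaluate $K$ nodes in one block, we give each node a set of positions, which we call a *pulse*.

**Definition 1 (Designs and Feasibility).** Let $1\le K\le N$ and $n=N/K$. A *$K$-design* is a distribution $\pi$ on pulses $w\in\{0,1\}^N$ having at most $n$ ones. Its spectrum and its effective dimension at precision $\epsilon\le1$ are
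$$S_\pi(\xi)=\frac1n\mathbb E_{w\sim\pi}|\hat w(\xi)|^2,\qquad \mathrm{Dim}_p(\pi,\epsilon)=\sum_\xi\min\{1,\ \epsilon^2|\hat p(\xi)|^2S_\pi(\xi)\}.$$
The pair $(K,\epsilon)$ is *feasible* for $p$ if some $K$-design has $\mathrm{Dim}_p(\pi,\epsilon)\ge K$. Pairs with $K>N$ are infeasible.

We have $S_\pi\le n$ and $\sum_\xi S_\pi(\xi)\le N$. Hence feasibility forces $K\le\epsilon^2N$. We set
$$K_\epsilon=\epsilon^{-d}/L^7,\qquad \epsilon_0=(NL^{30})^{-1/(2d+2)}.$$

> **Algorithm 1: $\mathsf{BTS}$**
>
> 1. **Input:** $T$ and $(\nu,\rho,d,C_0)$.
> 2. **Calibrate** (Appendix A.3). For every power of two $\epsilon\in[1/T,\epsilon_0]$ with $K_\epsilon\le N$:
>    - Find two nodes near the root whose values differ by a constant.
>    - Alternate between them to measure $\hat p$ at random frequencies.
>    - Look for pulses that cover many of the strong frequencies found. Reject $\epsilon$ if there are none.
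>    - Form a $K_\epsilon$-design $\pi$ from these pulses, and fit a law $q$ on its spectrum.
> 3. Keep the smallest $\epsilon$ that was not rejected. If there is none, output any point.
> 4. **Search** (Appendix A.2). At each depth, expand the surviving nodes, evaluate their children simultaneously using $(\pi,q)$, and prune.
> 5. **Output** the representative of a surviving node.

### 3.2 What a Delay Law Allows

The search needs a design of large effective dimension, and an estimate of $p$ that is accurate on the spectrum of that design:
$$\mathrm{Dim}_p(\pi,\epsilon)\ge\frac K{128L^3},\qquad \sum_\xi\epsilon^2|\hat q(\xi)-\hat p(\xi)|^2S_\pi(\xi)\le\frac K{L^5}.\tag{1}$$

**Proposition 1 (Search).** Let $\epsilon\in[1/T,1]$. Given a $K$-design $\pi$ and a law $q$ satisfying (1), the search uses $O(L^3)$ blocks. Its expected simple regret on $\mathcal F$ is
$$O\big(L^4\epsilon+(L^5/K)^{1/d}\big).$$

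Conversely, no use of adaptivity or of nonlinear statistics of the feedback can replace a good design.

**Proposition 2 (Necessity of a Design).** Let $\epsilon\in[1/T,1]$ and $1\le K\le K_\epsilon$. Suppose $(K,\epsilon)$ is infeasible for $p$. Then for every $T$-round optimizer there are $f\in\mathcal F$ and an oracle such that
$$\mathbb P\big(f^*-f(x^{\rm out})\ge\epsilon/8\big)\ge3/4 .$$
In particular, $\epsilon_T^*(p)\ge\epsilon/11$.

### 3.3 Adapting to an Unknown Delay Law

By Proposition 2, the success of any informed optimizer implies that a good design exists. It remains to find one.

**Proposition 3 (Calibration).** Let $\epsilon\le1$ and $\max\{1,\epsilon\sqrt NL^8\}\le K\le N$. Calibration uses $O(L)$ blocks and no knowledge of $p$. With high probability, any pair $(\pi,q)$ that it returns satisfies (1), and it does not reject if $(K,\epsilon)$ is feasible.

**Theorem 1 (Regret of $\mathsf{BTS}$).** $\mathsf{BTS}$ uses $O(T\ln^3T)$ rounds. For every law $p$ on $\{0,\dots,T\}$ with
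$$\epsilon_T^*(p)\le T^{-1/(2d+2)}\ln^{-15}T,$$
its expected simple regret, for every $f\in\mathcal F$ and every oracle, is
$$O\big(\epsilon_T^*(p)\,\ln^{4+12/d}T\big).$$

**Corollary 1 (Explicit Rates).** In each case below, if $\epsilon\le T^{-1/(2d+2)}\ln^{-15}T$, then $\mathsf{BTS}$ has expected simple regret $\tilde O(\epsilon)$.

- (a) The law has mean $\tau$, and $\epsilon=T^{-1/(d+2)}+(\tau/T)^{1/d}$.
- (b) The law is uniform on $\tau$ consecutive values, and $\epsilon=T^{-1/(d+2)}+(\tau^2/T^3)^{1/(3d+2)}$.
- (c) The law is arbitrary, and $\epsilon=(T\|p\|^2)^{-1/(d+2)}$.

**Consequences of Theorem 1.**

1. *Benign delays.* Suppose the mean delay is at most $T^{(d+2)/(2d+2)}L^{-16d}$. Then $\mathsf{BTS}$ has regret $\tilde O(\epsilon_T^*(p))$ with no further condition. Indeed, either Theorem 1 applies, or $\epsilon_T^*(p)$ exceeds the rate in (a). This range extends beyond $\sqrt T$ for every $d$.

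2. *Comparison with $\mathsf{PCTS}$.* In this range, (a) improves the delay exponent of $\mathsf{PCTS}$ from $1/(d+2)$ to $1/d$, although $\mathsf{BTS}$ receives no time stamps.

3. *Beyond repetition.* The rate in (a) is the one suggested by repeating each point $\tau$ times. The rate in (b) is polynomially better once $\tau$ is polynomially larger than $T^{2/(d+2)}$. By (c), a law with a bounded number of atoms at unknown positions gives the delay-free rate, even if its mean is of order $T$.

4. *Origin of the threshold.* Informally, a pulse of $n$ rounds needs a fraction $1/n$ of the frequencies to have gain $|\hat p|^2\ge1/(n\epsilon^2)$. Finding one such frequency takes $n$ trials of $n\epsilon^2$ rounds each. With $n\approx T\epsilon^d$, the condition $n^2\epsilon^2\le T$ reads $\epsilon\le T^{-1/(2d+2)}$. Proposition 3 shows that this budget suffices to find a whole design, for every law.

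### 3.4 The Limit of Adaptation

**Theorem 2 (Failure above the Threshold).** For every $\alpha\ge0$ there is a constant $C$ such that the following holds for all large $T$. There is a family $\mathcal P$ of laws on $\{0,\dots,T\}$ with these two properties:

1. Every $p\in\mathcal P$ has $\epsilon_T^*(p)\le T^{-1/(2d+2)}\ln^CT$.
2. Every optimizer that uses at most $T\ln^\alpha T$ rounds has expected simple regret at least $\ln^{-C}T$ for some $p\in\mathcal P$, some $f\in\mathcal F$ and some oracle. This holds even if it knows $\mathcal P$.

Each law in $\mathcal P$ is a smooth law plus a faint ripple. An optimizer that knows the frequency of the ripple can send polynomially many evaluations through it. A blind optimizer cannot find the ripple. Taking $\alpha=4$ shows that the extra rounds granted in Theorem 1 do not help here.

**Origin of the Techniques.** Periodic blocks and whitened matched filters are standard in communications (see Verdú, 1998, for multiuser receivers). Our pilot signals use random signs, as in Salem and Zygmund (1954). The compression of pulses is Maurey's empirical method, in the manner used for subsampled Fourier matrices by Rudelson and Vershynin (2008) and Haviv and Regev (2016). The fit of $q$ is convex aggregation (Juditsky and Nemirovski, 2000).

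In the lower bounds, hiding one large coordinate among random ones follows the sparse recovery literature (Price and Woodruff, 2013). The smooth prior comes from the van Trees inequality (Gill and Levit, 1995), and the log-determinant is the information gain of Srinivas et al. (2010). The additional difficulty here is that the likelihood is a permanent. Lemma 4 handles it.

## 4 Discussion and Future Work

We have located, up to logarithmic factors, the error level below which anonymous feedback can be used optimally without knowing its delay law. The tree structure is important for our method. Its top levels supply a contrast of constant size, with which the optimizer probes the law before it has to resolve small differences.

The results have limitations. The calibration searches exhaustively over pulses, so the guarantee concerns rounds and not computation. The lower bounds use the steady state, since an initially empty system is less noisy and an informed optimizer might exploit this. We also assume known smoothness parameters, delays independent of the query, and a single fidelity. Natural next questions are whether polynomial-time calibration reaches the same threshold, and what happens at $d=\bar d$, where the contrast may be absent.

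## References

- Bubeck, S., Munos, R., Stoltz, G., and Szepesvári, C. (2011). X-armed bandits. *JMLR*, 12.
- Cesa-Bianchi, N., Gentile, C., and Mansour, Y. (2018). Nonstochastic bandits with composite anonymous feedback. *COLT*.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.
- Grill, J.-B., Valko, M., and Munos, R. (2015). Black-box optimization of noisy functions with unknown smoothness. *NeurIPS*.
- Haviv, I. and Regev, O. (2016). The restricted isometry property of subsampled Fourier matrices. *SODA*.
- Joulani, P., György, A., and Szepesvári, C. (2013). Online learning under delayed feedback. *ICML*.
- Juditsky, A. and Nemirovski, A. (2000). Functional aggregation for nonparametric regression. *Annals of Statistics*, 28.
- Liu, Z., Kang, Y., and Lee, T. C. M. (2026a). Lipschitz bandits with stochastic delayed feedback. *ICLR*. arXiv:2510.00309.
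- Liu, Y., Chen, Y., and Huang, L. (2026b). Lipschitz bandits with arbitrary feedback delays. arXiv:2608.15036.
- Pike-Burke, C., Agrawal, S., Szepesvári, C., and Grünewälder, S. (2018). Bandits with delayed, aggregated anonymous feedback. *ICML*.
- Price, E. and Woodruff, D. P. (2013). Lower bounds for adaptive sparse recovery. *SODA*.
- Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 61.
- Rudin, W. (1959). Some theorems on Fourier coefficients. *Proceedings of the AMS*, 10.
- Salem, R. and Zygmund, A. (1954). Some properties of trigonometric series whose terms have random signs. *Acta Mathematica*, 91.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.
- Verdú, S. (1998). *Multiuser Detection*. Cambridge University Press.
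- Wang, J., Basu, D., and Trummer, I. (2021a). Procrastinated tree search: Black-box optimization with delayed, noisy, and multi-fidelity feedback. arXiv:2110.07232.
- Wang, S., Wang, H., and Huang, L. (2021b). Adaptive algorithms for multi-armed bandit with composite and anonymous feedback. *AAAI*.

# Appendix

## A Proof Details: Upper Bounds

### A.1 Blocks and Pilots

**Lemma 1 (Noise of a Block).** Fix the query distributions of a block and a vector $g$. Then $\langle g,Y-\mathbb EY\rangle$ has variance at most $\|g\|^2$, and is $O(L\|g\|)$ with high probability.

*Proof.* All feedback arriving in the last $N$ rounds originates in the block. Extend $g$ by zero outside these rounds. Then $\langle g,Y\rangle=\sum_sy_sg_{s+\tau_s}$ is a sum of independent terms bounded by $\|g\|$. Their second moments sum to at most $\|g\|^2$. Bernstein's inequality gives the tail bound. ∎

**Lemma 2 (Pilot).** After $O(1)$ preliminary blocks, the following is possible. Given an even function $S\ge0$ with $\sum_\xi S(\xi)\le N$, one block produces a known $z\in[-1,1]^N$ and an observation $\tilde Y=p*z+e$. Here $|\hat z|^2=NS/(CL)$. For each $g$ fixed before the block, $|\langle g,e\rangle|\lesssim L\|g\|$ with high probability.

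*Proof.* Since $d<\bar d$, there is a constant depth $h_0$ with $2^{h_0}>C_0\rho^{-dh_0}$. By Assumption 1, two representatives at that depth differ in value by at least $\nu\rho^{h_0}$. Query each representative of depth $h_0$ for one block. By Lemma 1, averaging estimates each value within $O(L/\sqrt N)$. Let $x_+$ and $x_-$ have the largest and smallest estimates, $\tilde f_+$ and $\tilde f_-$. Then $\tilde f_+-\tilde f_-\gtrsim1$.

Set $\hat z(\xi)=\pm\sqrt{NS(\xi)/(CL)}$, with one independent sign for each pair $\{\xi,-\xi\}$. Each $z_s$ is a real Rademacher sum whose squared coefficients total at most $2/(CL)$. By Hoeffding's inequality, some choice of signs gives $\|z\|_\infty\le1$.

At position $s$, query $x_\pm$ with probability $(1\pm z_s)/2$. Put
$$\tilde Y=\frac{2Y-\tilde f_+-\tilde f_-}{\tilde f_+-\tilde f_-}.$$
The entries of $\mathbb E\tilde Y-p*z$ are $O(L/\sqrt N)$, so its norm is $O(L)$. Lemma 1 bounds the random part. ∎

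### A.2 Proof of Proposition 1

We may assume $K\ge L^5$, as the bound is otherwise trivial. Write $S=S_\pi$.

**Step 1: Constructing the Filters.** Let $\gamma(0)=0$, and let $\gamma=1/(1+\epsilon^2|\hat q|^2S)$ at the other frequencies. For a pulse $w$, define
$$G_w=\frac1N\sum_\xi\epsilon^2|\hat q|^2|\hat w|^2\gamma,\qquad E_w=\epsilon^2\|(p-q)*w\|^2 .$$
By (1), $\mathbb E_\pi E_w\le L^{-5}$. Also,
$$\min\{1,\epsilon^2|\hat p|^2S\}\le2\min\{1,\epsilon^2|\hat q|^2S\}+2\epsilon^2|\hat p-\hat q|^2S .$$
Therefore
$$\mathbb E_\pi G_w=\frac1K\sum_\xi\epsilon^2|\hat q|^2S\gamma\ \ge\ \frac1{2K}\Big(\frac K{256L^3}-\frac K{L^5}-1\Big)\gtrsim L^{-3}.$$
Since $G_w\le N$, some dyadic class $\mathcal J=\{w:G\le G_w<2G\}$ satisfies $G\,\pi(\mathcal J)\gtrsim L^{-4}$. Let $\pi'$ be $\pi$ conditioned on $\mathcal J$.

For $w\in\mathcal J$, define the real vector $g_w$ by $\hat g_w=\epsilon^2\hat q\hat w\gamma/G_w$. Its entries sum to zero, and $\langle g_w,q*w\rangle=1$. Using $\gamma\le1$ and then Cauchy–Schwarz,
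$$\|g_w\|^2\le\frac{\epsilon^2}{G_w}\lesssim L^4\epsilon^2,\qquad \mathbb E_{\pi'}\big(\langle g_w,p*w\rangle-1\big)^2\le\mathbb E_{\pi'}\frac{E_w}{G_w}\lesssim\frac1L.\tag{2}$$

Let $w'$ be a uniformly random cyclic shift of an independent draw from $\pi'$. Given $w$, the variable $\langle g_w,p*w'\rangle$ has mean zero. Its second moment is
$$\frac1{N^2}\sum_\xi|\hat g_w|^2|\hat p|^2\,\mathbb E|\hat w'|^2\le\frac1{K\pi(\mathcal J)}\cdot\frac1N\sum_\xi|\hat g_w|^2|\hat p|^2S\le\frac{2(G_w+E_w)}{K\pi(\mathcal J)G_w^2}.$$
The last step uses $|\hat p|^2\le2|\hat q|^2+2|\hat p-\hat q|^2$ and $\epsilon^2|\hat q|^2S\gamma\le1$. Averaging over $w\sim\pi'$ gives
$$\mathbb E\langle g_w,p*w'\rangle^2\lesssim L^4/K.\tag{3}$$

**Step 2: Simultaneous Evaluation.** Consider at most $K/L^5$ points $x^{(1)},x^{(2)},\dots$ whose values lie in an interval of length $\Delta\ge L^4\epsilon$. We estimate the differences $\theta_k=f(x^{(k)})-f(x^{(1)})$.

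Independently for each $k$, draw a pulse from $\pi'$ and shift it uniformly. Call the result $w_k$, and let $g_k$ be the correspondingly shifted filter. Put $\ell=\lceil L\rceil$. Each position lies in at most $L^{-5}$ pulses on average. With high probability, none lies in more than $\ell$ pulses; otherwise we count the block as a failure.

At position $s$, query $x^{(k)}$ with probability $w_k(s)/\ell$, and give the remaining probability to $x^{(1)}$. Given the pulses, the estimate $\ell\langle g_k,Y\rangle$ has mean $\sum_j\theta_j\langle g_k,p*w_j\rangle$ and variance at most $\ell^2\|g_k\|^2$. Given $g_k$, the terms with $j\ne k$ are independent and centered.

By (2) and (3), the mean squared error outside the failure event is $O(\Delta^2/L+L^6\epsilon^2)=O(\Delta^2/L)$. The error is thus at most $\Delta/16$ with probability at least $3/4$. Taking medians over $O(L)$ independent blocks gives this accuracy for all $k$, with high probability.

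**Step 3: Pruning the Tree.** At depth $h$, list the representatives of the children of the surviving cells. For $\Delta=1,\frac12,\frac14,\dots$, as long as $\Delta\ge4\nu\rho^h$, apply Step 2 to the list. Delete the points whose estimate is more than $3\Delta/8$ below the largest estimate.

Each pass keeps all points within $\Delta/4$ of the best listed value, and keeps only points within $\Delta/2$ of it. So the hypothesis of Step 2 holds at the next pass. By induction, the cell containing $x^*$ always survives, and every survivor at depth $h$ has value at least $f^*-5\nu\rho^h$.

Applying Assumption 1 to ancestors a constant number of levels up shows that there are at most $C_1\rho^{-dh}$ survivors. Stop at the largest depth $H$ such that
$$2C_1\rho^{-dH}\le K/L^5\quad\text{and}\quad\nu\rho^H\ge L^4\epsilon .$$
If there is no such depth, the claimed bound is trivial. Otherwise, with high probability, the regret is at most $5\nu\rho^H\lesssim L^4\epsilon+(L^5/K)^{1/d}$. There are $O(L)$ depths, $O(L)$ passes per depth and $O(L)$ blocks per pass. ∎

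### A.3 Proof of Proposition 3

Let $\lambda\in[N^{-3},1]$ and $a\in[1,N^3]$ range over powers of two. For each pair $(\lambda,a)$, put
$$\Omega_\lambda=\{\xi:|\hat p(\xi)|^2\ge\lambda\},\quad\beta=\frac{\epsilon^2\lambda n}a,\quad b=\lceil\beta\rceil,\quad\beta_-=\min\{1,\beta\},\quad M=\frac K{L^3\beta_-}.$$
Note that $b\beta_-\le2\beta$. For a pulse with at most $n$ ones, write $u_w=|\hat w|^2/n^2\in[0,1]$.

**Step 1: From a Design to a Covering.** We claim that if $(K,\epsilon)$ is feasible, then for some $(\lambda,a)$ there are pulses $w_1,\dots,w_b$ with
$$\Big|\Omega_\lambda\cap\bigcup_{j\le b}\{u_{w_j}\ge1/a\}\Big|\ge M.\tag{4}$$
Let $\pi$ witness feasibility. At every frequency,
$$|\hat p|^2u_w\le2N^{-3}+4\sum_{\lambda,a}\frac\lambda a\,\mathbf 1_{\Omega_\lambda}\mathbf 1\{u_w\ge1/a\}.$$
The map $x\mapsto\min\{1,x\}$ is subadditive, and there are $O(L^2)$ pairs. So for one of them,
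$$\sum_{\xi\in\Omega_\lambda}\min\{1,\beta\,\pi_\xi\}\gtrsim K/L^2,\qquad\text{where }\pi_\xi=\pi\big(u_w(\xi)\ge1/a\big).$$
Draw $b$ independent pulses from $\pi$. They cover $\xi$ with probability at least
$$\tfrac12\min\{1,b\pi_\xi\}\ge\min\{1,\beta\pi_\xi\}/(2\beta_-).$$
The expected size of the set in (4) is therefore at least $M$, which proves the claim.

**Step 2: Compressing the Pulses.** Given $w$, draw $m=\lceil CaL\rceil$ independent symbols. Each symbol equals any given position of $w$ with probability $1/n$, and is blank otherwise. Let $\psi(\xi)$ be the average of $e^{-\mathrm i\xi s}$ over the symbols $s$, where a blank contributes zero.

By Hoeffding's inequality, some outcome satisfies $|\psi-\hat w/n|\le1/(4\sqrt a)$ at all frequencies. Fix such an outcome for each $w$, and set $A_a(w)=\{|\psi|\ge3/(4\sqrt a)\}$. Then
$$\{u_w\ge1/a\}\subseteq A_a(w)\subseteq\{u_w\ge1/(4a)\}.\tag{5}$$
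The set $A_a(w)$ is determined by $m$ symbols. Hence there are at most $\exp(CabL^2)$ different unions $U=\bigcup_{j\le b}A_a(w_j)$. They do not depend on $p$.

**Step 3: Probing Random Frequencies.** Put $\mu=\lambda/L^4$. For every pair $(\lambda,a)$,
$$\frac{\mu M}{ab}\ge\frac{\lambda K}{2L^7a\beta}=\frac{K^2}{2L^7\epsilon^2N}\ge\frac{L^9}2.\tag{6}$$
This is where the threshold enters. We use only those $\lambda$ with $\mu N\ge L$. They include the one in (4), because there $M\le N$.

For each such $\lambda$, form a set $R$ by including each frequency independently with probability $\mu$. With high probability, $|R|\lesssim\mu N$. If $R$ is nonempty, run a pilot whose spectrum equals $N/|R\cup-R|$ on $R\cup-R$ and vanishes elsewhere.

Divide the Fourier transform of $\tilde Y$ by $\hat z$. By Lemma 2, this estimates $\hat p$ on $R$ within
$$O\big(L^{3/2}\sqrt{|R|/N}\big)=O\big(\sqrt{\lambda/L}\big)\le\sqrt\lambda/4 .$$
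Let $R^+\subseteq R$ be the set where the estimate has modulus at least $3\sqrt\lambda/4$. Then
$$R\cap\Omega_\lambda\subseteq R^+\subseteq R\cap\Omega_{\lambda/4}.$$

**Step 4: Selecting the Design.** Accept $(\lambda,a,w_1,\dots,w_b)$ if its union $U$ satisfies $|R^+\cap U|\ge\mu M/2$. Reject $\epsilon$ if nothing is accepted.

By (5) and Chernoff's bound, a tuple satisfying (4) is accepted with high probability. Conversely, if $|U\cap\Omega_{\lambda/4}|<M/4$, then
$$\mathbb P\big(|R\cap U\cap\Omega_{\lambda/4}|\ge\mu M/2\big)\le e^{-\mu M/12}.$$
By (6), we can take a union bound over the sets counted in Step 2. With high probability, every accepted tuple therefore has $|U\cap\Omega_{\lambda/4}|\ge M/4$.

Let $\pi$ be uniform on the pulses of any accepted tuple. On $U\cap\Omega_{\lambda/4}$, (5) gives
$$\epsilon^2|\hat p|^2S_\pi\ge\epsilon^2\cdot\frac\lambda4\cdot\frac n{4ab}=\frac\beta{16b}\ge\frac{\beta_-}{32}.$$
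Hence $\mathrm{Dim}_p(\pi,\epsilon)\ge\beta_-M/128=K/(128L^3)$.

**Step 5: Fitting the Law.** Run a fresh pilot with spectrum $S_\pi$. Let $q$ minimize $\|\tilde Y-q*z\|$ over all laws on $\{0,\dots,T\}$. Since $p$ is a competitor and $\|q-p\|_1\le2$, with high probability
$$\|(q-p)*z\|^2\le2\langle e,(q-p)*z\rangle\le4\max_k|\langle e,z(\cdot-k)\rangle|\lesssim L\sqrt N .$$
The left side equals $\sum_\xi|\hat q-\hat p|^2S_\pi/(CL)$. The second sum in (1) is thus $O(\epsilon^2L^2\sqrt N)=O(K/L^6)$, which is at most $K/L^5$. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

For $\epsilon\le\epsilon_0$, we have $K_\epsilon\ge\max\{1,\epsilon\sqrt NL^8\}$. So Proposition 3 applies to each of the $O(L)$ values tried by $\mathsf{BTS}$. Together with Proposition 1, it shows that $\mathsf{BTS}$ uses $O(L^3)$ blocks, and it gives the following statement.

$(\star)$ If $(K_\epsilon,\epsilon)$ is feasible for a power of two $\epsilon\in[1/T,\epsilon_0]$, then $\mathsf{BTS}$ has regret $O(\epsilon L^{4+12/d})$.

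*Proof of Theorem 1.* Let $\epsilon$ be the smallest power of two with $\epsilon>11\epsilon_T^*(p)$ and $\epsilon\ge1/T$. The hypothesis gives $\epsilon\le\epsilon_0$. By Proposition 2, $(K_\epsilon,\epsilon)$ is feasible. This forces $\epsilon\ge N^{-1/2}>2/T$, so minimality gives $\epsilon\le22\epsilon_T^*(p)$. Now apply $(\star)$. ∎

*Proof of Corollary 1.* Round $\epsilon$ up to a power of two. Let $K=K_\epsilon$, so that $n=3T\epsilon^dL^7$. By $(\star)$, it suffices to check feasibility.

For (a) and (b), use a single pulse: an interval of length $m=\lfloor n/100\rfloor$. There are at least $15K$ frequencies with $|\xi|\le1/m$, and $S_\pi\gtrsim n$ on them.

(a) At these frequencies, $|\hat p|\ge1-\tau/m\ge1/2$. Since $n\epsilon^2\ge L^7$, each contributes $1$ to the effective dimension.

(b) Shifting the law does not change $|\hat p|$. If $m\ge\tau$, argue as in (a). Otherwise, use $|\hat p(\xi)|\ge2(m/\tau)|\sin(\tau\xi/2)|$. The numbers $\tau\xi/2$ form a progression of step less than $\pi/2$ that fills $[-\tau/(2m),\tau/(2m)]\supseteq[-\frac12,\frac12]$. At least a tenth of them have $|\sin|\ge1/8$. At those frequencies, $\epsilon^2|\hat p|^2S_\pi\gtrsim\epsilon^2n^3/\tau^2\ge L^{21}$.

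(c) Take a uniformly random subset of $\lfloor n\rfloor$ fixed positions. Then $S_\pi\ge1/8$ everywhere, so $\mathrm{Dim}_p(\pi,\epsilon)\ge\epsilon^2N\|p\|^2/8\ge K$. ∎

## B Proof Details: Lower Bounds

Both lower bounds use the following observation. If $\Gamma:[-\eta_1,\eta_1]\to[0,1]$ is twice continuously differentiable with $\Gamma''\ge-\delta/\eta_1^2$, then
$$\Gamma(\eta_1)\ge2\Gamma(0)-\Gamma(-\eta_1)-\delta\ge2\Gamma(0)-1-\delta.\tag{7}$$
We apply it to the probability that the optimizer fails. It therefore suffices to bound the curvature of the likelihood from one side.

### B.1 A Three-valued Oracle and Its Likelihood

Let $f=(3+\theta)/8$ with $|\theta|\le1/2$. At $x$, the oracle returns $0$ with probability $1/2$. For each sign $\varsigma=\pm1$, it returns $(3+\varsigma)/4$ with probability $(1+\varsigma\theta(x))/4$. The mean is $f(x)$.

We fix the random seed of the optimizer, and average over it at the end. Continue the experiment by querying $x_0$ in rounds $T+1,\dots,2T$. Identify the rounds $-T<s\le2T$ with $\mathbb Z_N$, and write $\theta_s=\theta(x_s)$.

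The *transcript* $O$ is the multiset of pairs $(t_i,\varsigma_i)$ of arrival times modulo $N$ and signs of the nonzero feedbacks of these rounds. No arrival wraps around into $[1,T]$. Hence $O$ determines all observations, all queries and $x^{\rm out}$. Put
$$P_{is}=p(t_i-s),\qquad A_{is}=P_{is}(1+\varsigma_i\theta_s),\qquad r=\|p\|^2 .$$
Summing over the possible origins of the arrivals gives
$$\mathbb P(O)=c(O)\operatorname{per}(A),\qquad\operatorname{per}(A)=\sum_\sigma\prod_iA_{i\sigma(i)}.$$
Here $\sigma$ ranges over injections from arrivals to rounds, and $c(O)$ depends on neither $p$ nor $\theta$. Label identical arrivals in random order. Given $O$, the true origin map $\sigma$ then has probability proportional to $\prod_iA_{i\sigma(i)}$.

Call a round *unused* if it is outside the range of $\sigma$. Let $\zeta_s=1$ for unused rounds and $\zeta_s=-1$ otherwise. Let $F_i$ consist of $\sigma(i)$ and the unused rounds. Define
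$$Z_i=\sum_{s\in F_i}A_{is},\qquad\bar Z_{t,\varsigma}=\tfrac12\big(1+\varsigma(p*\theta)_t\big)\in[\tfrac14,\tfrac34],\qquad Q_s^\varsigma=\sum_{i:\varsigma_i=\varsigma}\frac{P_{is}}{\bar Z_i},$$
where $\bar Z_i=\bar Z_{t_i,\varsigma_i}$.

**Lemma 3 (Typical Event).** With probability at least $1-N^{-5}$, the following event $\mathcal G$ holds:

- (G1) $|Z_i-\bar Z_i|\lesssim\sqrt{Lr}$ for all $i$;
- (G2) $|Q_s^\varsigma-\frac12|\lesssim L\sqrt r$ for all $s$ and $\varsigma$;
- (G3) every time has $O(L)$ arrivals.

*Proof.* The number of arrivals at a given time is a sum of independent Bernoulli variables with total mean $1/2$. This gives (G3).

For (G1), write $Z_i=\bar Z_i+\frac12\sum_sA_{is}\zeta_s+A_{i\sigma(i)}$. The last term is at most $\frac32\sqrt r$. For fixed $(t,\varsigma)$, the sum $\sum_sp(t-s)(1+\varsigma\theta_s)\zeta_s$ is a martingale in $s$. Apply Azuma's inequality and a union bound.

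For (G2), fix $\varsigma$ and work in true time $-T<t\le3T$. Reveal the nonzero arrivals in time order, together with their origins. The record before time $t$ determines $\theta_s$ for $s\le t$. Given this record, the rounds $s\le t$ that have not yet delivered a nonzero value are independent, because the probability of any completion factorizes over them.

So the number $N_t$ of arrivals of sign $\varsigma$ at time $t$ is conditionally a sum of independent Bernoulli variables. Its conditional mean is
$$\Lambda_t=\frac14\sum_sp(t-s)(1+\varsigma\theta_s)I_{s,t}\le1,\qquad I_{s,t}=\frac{\mathbf 1\{s\text{ has not delivered before }t\}}{1-\frac12\mathbb P(\tau_s<t-s)} .$$
Each $I_{s,t}\in[0,2]$ has mean one and is independent of the rounds before $s$. By Azuma's inequality, with high probability, replacing all $I_{s,t}$ by $1$ changes each $\Lambda_t$ by $O(\sqrt{Lr})$. After this replacement, the at most two values $\Lambda_t$ with a given residue modulo $N$ add up to $\bar Z_{t,\varsigma}/2$.

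Now fix $s$ and put $c_t=p(t-s\bmod N)/\bar Z_{t,\varsigma}$. Then
$$Q_s^\varsigma=\sum_tc_tN_t,\qquad\sum_tc_t\Lambda_t=\tfrac12+O(\sqrt{Lr}).$$
The weights $c_t$ are predictable, since wrapping around involves only default rounds. They satisfy $c_t\le4\sqrt r$ and $\sum_tc_t^2\Lambda_t\lesssim r$. For $|x|\le1$, we have $\mathbb E[e^{x(N_t-\Lambda_t)}\mid\text{past}]\le e^{x^2\Lambda_t}$. Taking $x=\pm c_t/(4\sqrt r)$ and applying Markov's inequality gives $|\sum_tc_t(N_t-\Lambda_t)|\lesssim L\sqrt r$ with high probability. ∎

### B.2 Curvature of the Likelihood

**Lemma 4.** Fix a transcript $O$ of positive probability, a vector $a\ge0$, and a matrix $\dot A$ with $|\dot A_{is}|\le P_{is}a_s$. Put
$$J=-\frac{\mathrm d^2}{\mathrm d\eta^2}\ln\operatorname{per}(A+\eta\dot A)\Big|_{\eta=0},\qquad R_i=\sum_s\dot A_{is},\qquad V_s=\sum_i\frac{\dot A_{is}}{\bar Z_i}.$$
Then $J\le4\|a\|^2$. If $r\le L^{-2}$, then also
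$$J\lesssim L\|R\|^2+\|V\|^2+L^5r\|a\|^2+N^4\|a\|_\infty^2\,\mathbb P(\mathcal G^c\mid O).$$

*Proof.* All expectations are over $\sigma$ given $O$.

**Step 1: Resampling One Origin.** Let $\phi_i=\dot A_{i\sigma(i)}/A_{i\sigma(i)}$, so that $|\phi_i|\le2a_{\sigma(i)}$. Differentiating gives
$$J=\Big(\mathbb E\sum_i\phi_i\Big)^2-\sum_{i\ne k}\mathbb E\phi_i\phi_k\le\mathbb E\sum_i\phi_i^2\le4\|a\|^2 .$$
The events (G2) and (G3) are determined by $O$. If either fails, this bound already proves the lemma. So assume both hold. Then
$$\sum_sP_{is}=1,\qquad P_{is}\le\sqrt r,\qquad\sum_iP_{is}\lesssim L,\qquad\sum_iP_{is}^2\lesssim Lr.\tag{8}$$

Given the other origins $\sigma_{-i}$, the origin $\sigma(i)$ equals $s\in F_i$ with probability $A_{is}/Z_i$. Put
$$e_{is}=\dot A_{is}/Z_i,\qquad m_i=\mathbb E[\phi_i\mid\sigma_{-i}]=\sum_{s\in F_i}e_{is}.$$
Let $m_i^{k\to s}$ be the value of $m_i$ after moving $\sigma(k)$ to $s$. For $i\ne k$, resampling first $\sigma(i)$ and then $\sigma(k)$ gives
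$$\mathbb E\phi_i\phi_k=\mathbb Em_i\phi_k=\mathbb E\sum_{s\in F_k}e_{ks}m_i^{k\to s}.$$
Also, $(\mathbb E\sum_i\phi_i)^2\le\mathbb E(\sum_im_i)^2$. Therefore
$$J\le\mathbb E\big[\|m\|^2+\Upsilon\big],\qquad\Upsilon=\sum_k\sum_{s\text{ unused}}e_{ks}\sum_{i\ne k}\big(m_i-m_i^{k\to s}\big).\tag{9}$$
Each of $|m_i|$, $|m_i^{k\to s}|$ and $\sum_{s\in F_k}|e_{ks}|$ is at most $2\|a\|_\infty$. So the integrand is always $O(N^2\|a\|_\infty^2)$.

**Step 2: Bounding $\Upsilon$ on $\mathcal G$.** Put
$$\Delta_{is}=\frac{\dot A_{is}-m_iA_{is}}{Z_i},\qquad\Delta_s=\sum_i\Delta_{is},\qquad e_s=\sum_ie_{is}.$$
Write $u=\sigma(k)$. Moving $\sigma(k)$ to $s$ changes $Z_i$ to $Z_i'=Z_i+A_{iu}-A_{is}$. A direct calculation gives
$$m_i-m_i^{k\to s}=(\Delta_{is}-\Delta_{iu})\,Z_i/Z_i'.$$
On $\mathcal G$, both $Z_i$ and $Z_i'$ are at least $1/8$. Hence
$$|e_{is}|\lesssim P_{is}a_s,\qquad|\Delta_{is}|\lesssim P_{is}(a_s+|m_i|),\qquad|Z_i/Z_i'-1|\lesssim P_{is}+P_{iu}.$$
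The inner sum in (9) therefore equals $\Delta_s-(\Delta_u-\Delta_{ku})$, up to an error of order
$$P_{ks}(a_s+|m_k|)+\sum_i(P_{is}^2+P_{iu}^2)(a_s+a_u+|m_i|).$$
By (8) and the injectivity of $\sigma$, the total contribution of these errors to $\Upsilon$ is at most a constant times
$$\sum_{k,s}P_{ks}^2(a_s^2+m_k^2)+\sum_{k,s,i}P_{ks}\big(P_{is}^2+P_{i\sigma(k)}^2\big)\big(a_s^2+a_{\sigma(k)}^2+m_i^2\big)\lesssim L^2r\|a\|^2+L\|m\|^2 .$$

The main part of $\Upsilon$ is
$$\sum_{s\text{ unused}}e_s\Delta_s-\sum_k\big(m_k-e_{k\sigma(k)}\big)\big(\Delta_{\sigma(k)}-\Delta_{k\sigma(k)}\big).$$
It is at most a constant times $\sum_s(e_s^2+\Delta_s^2)+\|m\|^2+r\|a\|^2$. By (G1) and (8), $|e_s-V_s|\lesssim L^{3/2}\sqrt r\,a_s$. By Cauchy–Schwarz and (8),
$$\sum_s(\Delta_s-e_s)^2\lesssim\sum_s\Big(\sum_iP_{is}|m_i|\Big)^2\lesssim L\|m\|^2 .$$
Altogether, on $\mathcal G$,
$$\Upsilon\lesssim\|V\|^2+L^3r\|a\|^2+L\|m\|^2.\tag{10}$$

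**Step 3: Bounding $\|m\|^2$.** We have
$$Z_im_i=\tfrac12R_i+\tfrac12\sum_s\dot A_{is}\zeta_s+\dot A_{i\sigma(i)}.\tag{11}$$
To control the middle term, fix a vector $y$ and put
$$U=\sum_sy_s\zeta_s,\qquad\Xi=\sum_k\big(\mathbb E[y_{\sigma(k)}\mid\sigma_{-k}]-y_{\sigma(k)}\big),\qquad\Psi=U-\Xi .$$
Since $U=\sum_sy_s-2\sum_ky_{\sigma(k)}$,
$$\mathbb EU\Xi=2\sum_k\mathbb E\operatorname{Var}(y_{\sigma(k)}\mid\sigma_{-k})\le2\|y\|^2 .$$
Together with $U\Psi\le(U^2+\Psi^2)/2$, this yields $\mathbb EU^2\le4\|y\|^2+\mathbb E\Psi^2$. Explicitly,
$$\Psi=\sum_{s\text{ unused}}y_s\Big(1-\sum_k\frac{A_{ks}}{Z_k}\Big)-\sum_ky_{\sigma(k)}\frac{A_{k\sigma(k)}}{Z_k}.$$
On $\mathcal G$,
$$\sum_k\frac{A_{ks}}{Z_k}=(1+\theta_s)Q_s^++(1-\theta_s)Q_s^-+O(L^{3/2}\sqrt r)=1+O(L^{3/2}\sqrt r).$$
So $|\Psi|\lesssim L^{3/2}\sqrt r\,\|y\|_1$ on $\mathcal G$, and $|\Psi|\lesssim N\|y\|_1$ always.

Apply this to each row $y=\dot A_{i\cdot}$, for which $\|y\|_1^2\le\sum_sP_{is}a_s^2$ and $\|y\|^2\le\sum_sP_{is}^2a_s^2$. Summing the square of (11) over $i$ and using (8) gives
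$$\mathbb E\big[\mathbf 1_{\mathcal G}\|m\|^2\big]\lesssim\|R\|^2+L^4r\|a\|^2+N^3\|a\|_\infty^2\,\mathbb P(\mathcal G^c\mid O).$$
Combining this with (9) and (10) completes the proof. ∎

### B.3 Proof of Proposition 2

The hypothesis $K_\epsilon\ge1$ makes $\epsilon$ smaller than any given constant. Let $P$ denote the circulant matrix of convolution with $p$.

**Step 1: Infeasibility Bounds Every Schedule.** Let $X$ be a $0/1$ matrix with $N$ rows and at most one $1$ per row. We claim that
$$\ln\det(I+\epsilon^2PXX^\top P^\top)\lesssim KL.\tag{12}$$
The left side is at most $N$, so we may assume $K\le N$. The map $M\mapsto\ln\det(I+M)$ is subadditive on positive semidefinite matrices, so we may split the columns into two classes.

At most $2K$ columns have more than $n/2$ ones. They contribute at most $2K\ln(1+N)$.

Pack the other columns $w_j$ greedily into at most $3K$ groups, each with at most $n$ ones in total. Define a $K$-design $\pi$ by choosing a uniform group and summing a uniformly random subset of its columns. Then $S_\pi\ge\frac1{12N}\sum_j|\hat w_j|^2$. By Hadamard's inequality in the Fourier basis, these columns contribute at most
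$$\sum_\xi\ln\big(1+12\epsilon^2|\hat p|^2S_\pi\big)\lesssim L\,\mathrm{Dim}_p(\pi,\epsilon)<LK .$$
This proves (12). Taking $X=I$ also gives $\epsilon^2rN=\sum_\xi\epsilon^2|\hat p|^2\lesssim KL$.

**Step 2: The Hard Functions.** Let $H$ be the largest depth with $\nu\rho^H\ge2\epsilon$. Choose a subtree with $2^{\lfloor hd/\bar d\rfloor}\le\rho^{-dh}$ nodes at each depth $h\le H$, in which every node above depth $H$ has a child. Its cells at depth $H$ are $\mathcal X_1,\dots,\mathcal X_{K_0}$, where $K_0\asymp\epsilon^{-d}$. Extend the subtree below each $\mathcal X_j$ along the cells containing its representative.

Let $h(x)\le\infty$ be the first depth at which the cell of $x$ leaves the subtree. With $c_1=\min\{\nu/2,1/32\}$ and $\vartheta\in[-4\epsilon,4\epsilon]^{K_0}$, define
$$f_\vartheta(x)=\frac38-c_1\rho^{h(x)}+\frac18\sum_j\vartheta_j\mathbf 1\{x\in\mathcal X_j\}.$$
Then $|8f_\vartheta-3|\le1/2$, and we use the oracle of Appendix B.1.

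Suppose that $\vartheta_j\in[2\epsilon,4\epsilon]$ and $|\vartheta_k|\le\epsilon$ for $k\ne j$. The representative of $\mathcal X_j$ is a maximizer, and every point outside $\mathcal X_j$ has regret at least $\epsilon/8$. We check that $f_\vartheta\in\mathcal F$.

- In the optimal cell of depth $h$, the regret is at most $c_1\rho^h+\frac58\epsilon\,\mathbf 1\{h<H\}\le\nu\rho^h$.
- Every $x$ has regret at least $c_1\rho^{h(x)}$. Fix an integer $c_2$ with $\rho^{-c_2}>2\nu/c_1$. A depth-$h$ cell containing a $2\nu\rho^h$-optimal point then has its ancestor at depth $\max\{h-c_2,0\}$ in the subtree. There are at most $2^{c_2}\rho^{-dh}\le C_0\rho^{-dh}$ such cells.

**Step 3: Most Cells Have Small Leverage.** For a transcript $O$, let $X_{sj}=\mathbf 1\{x_s\in\mathcal X_j\}$. Define
$$\mathsf H=\epsilon^2X^\top(P^\top P+rI)X,\qquad\ell_j=\big[\mathsf H(I+\mathsf H)^{-1}\big]_{jj}.$$
By Step 1, every transcript satisfies
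$$\sum_j\ell_j\le\ln\det(I+\mathsf H)\lesssim KL\lesssim K_0/L^6.\tag{13}$$
Let $\mathbf e_j$ be the $j$-th unit vector, and put $u=(I+\mathsf H)^{-1}\mathbf e_j$. Then
$$\|u\|\le1,\qquad\|\mathbf e_j-u\|^2+u^\top\mathsf Hu=\ell_j.\tag{14}$$

**Step 4: Raising One Cell.** Let $M=\lceil L\rceil$. Let $\Pi$ be the product density on $[-\epsilon,\epsilon]^{K_0}$ with factors proportional to $\cos^M(\pi\vartheta_k/2\epsilon)$. Extended by zero, it is twice continuously differentiable. Under $\Pi$, we have $\mathbb E\sec^M(\pi\vartheta_k/2\epsilon)\lesssim\sqrt M$. Since $\ln K_0\lesssim L$,
$$\mathbb E\max_k\sec^2(\pi\vartheta_k/2\epsilon)\le(CK_0\sqrt M)^{2/M}\lesssim1.\tag{15}$$

For a small constant $c_3$, let $\mathcal E_j=\{x^{\rm out}\notin\mathcal X_j,\ \ell_j\le c_3L^{-5}\}$. For $|\eta|\le3\epsilon$, define
$$\Gamma_j(\eta)=\sum_{O\in\mathcal E_j}\int\Pi(\vartheta-\eta\mathbf e_j)\,\mathbb P_\vartheta(O)\,\mathrm d\vartheta .$$
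We translate the integration variable separately for each transcript, using $u=u(O)$. The term of $O$ in $\Gamma_j(\eta+\delta)$ becomes $\int\Phi_\vartheta(\delta)\,\mathrm d\vartheta$, where
$$\Phi_\vartheta(\delta)=\Pi\big(\vartheta-\eta\mathbf e_j-\delta(\mathbf e_j-u)\big)\,\mathbb P_{\vartheta+\delta u}(O).$$
At $\delta=0$, we have $\Phi''\ge\Phi\,(\ln\Phi)''$ where $\Phi>0$, and $\Phi''=0$ elsewhere. There are two contributions to $-(\ln\Phi)''$.

The prior contributes at most $CL\epsilon^{-2}\|\mathbf e_j-u\|^2$ times the maximum in (15), evaluated at $\vartheta-\eta\mathbf e_j$.

The likelihood contributes the quantity $J$ of Lemma 4, with $v=Xu$, $\dot A_{is}=\varsigma_iP_{is}v_s$ and $a=|v|\le1$. Here $R_i=\varsigma_i(p*v)_{t_i}$ and $V_s=v_s(Q_s^+-Q_s^-)$. Using (G2) and (G3),
$$J\lesssim L^5\big(\|p*v\|^2+r\|v\|^2\big)+N^4\mathbb P_\vartheta(\mathcal G^c\mid O)=\frac{L^5}{\epsilon^2}u^\top\mathsf Hu+N^4\mathbb P_\vartheta(\mathcal G^c\mid O).$$
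If (G2) or (G3) fails, or if $r>L^{-2}$, the same bound follows from $J\le4\|v\|^2$.

Now (14), (15) and Lemma 3 give $\Gamma_j''\ge-C(c_3\epsilon^{-2}+1/N)$. By (13), the average of $\Gamma_j(0)$ over $j$ is $1-o(1)$. Choose $c_3$ small and apply (7) with $\eta_1=3\epsilon$. The average of $\Gamma_j(3\epsilon)$ over $j$ is then at least $3/4$.

This remains true after averaging over the seed. Hence for some $j$, and some $\vartheta$ of the form considered in Step 2, $\mathbb P_\vartheta(x^{\rm out}\notin\mathcal X_j)\ge3/4$. ∎

### B.4 Proof of Theorem 2

Constants may now depend on $\alpha$. Put $T'=\lceil TL^\alpha\rceil$, $N'=3T'$ and $\kappa=L^{-\alpha-5}$. Choose powers of two $D\asymp T/L^4$ and $B\asymp T^{d/(2d+2)}$, and let $m=D/(4B)$.

**Step 1: The Family of Laws.** Let $k=\lceil L\rceil$ and $D_1=\lfloor D/(4k)\rfloor$. Let $p_0$ be the law of a sum of $k+1$ independent variables, one uniform on $\{0,\dots,D/2-1\}$ and the others uniform on $\{0,\dots,D_1-1\}$. It is supported in $[0,D]$. It satisfies $p_0\le2/D$, with equality on $[D/4,D/2)$. Moreover,
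$$|\hat p_0(\xi)|\le\big(\pi/(D_1|\xi|)\big)^k\qquad\text{for }0<|\xi|\le\pi.\tag{16}$$

We use the Rudin–Shapiro signs (Rudin, 1959). For every power of two $B$, there are signs $\varepsilon_0,\dots,\varepsilon_{B-1}$ such that $\mathsf R(x)=\sum_j\varepsilon_je^{-\mathrm ijx}$ satisfies $|\mathsf R(x)|^2\le2B$ for all real $x$.

Split $[D/4,D/2)$ into $B$ intervals of length $m$. Let $\chi$ equal $\varepsilon_j$ on the $j$-th interval, and zero elsewhere. For $\omega\in[\pi/3,2\pi/3]$, put
$$\psi_\omega(s)=\frac\kappa D\chi(s)\cos(\omega s),\qquad\delta_\omega=\psi_\omega-\hat\psi_\omega(0)\,p_0,\qquad p_\omega=p_0+\delta_\omega .$$
Since $\delta_\omega$ has sum zero and $|\delta_\omega|\le\kappa p_0$, each $p_\omega$ is a law. Let $\mathcal P=\{p_\omega\}$.

The functions $\omega\mapsto\cos(\omega s)$ are orthogonal on $[0,2\pi]$. So for $\omega$ uniform on $[\pi/3,2\pi/3]$ and every real $\xi$,
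$$\mathbb E_\omega|\hat\delta_\omega(\xi)|^2\lesssim\kappa^2/D.\tag{17}$$

**Step 2: An Informed Optimizer Succeeds.** We apply Definition 1 and Proposition 1 with $D$ in place of $T$, so the cycle has length $3D$.

The band $\xi-\omega\in[-\pi/m,\pi/m)$ contains exactly $12B$ frequencies. The mean of $|\mathsf R(m(\xi-\omega))|^2$ over them is $B$, and its maximum is at most $2B$. So at least $4B$ of them have $|\mathsf R|^2\ge B/2$. For real $x$,
$$|\hat\chi(x)|=|\mathsf R(mx)|\,\Big|\frac{\sin(mx/2)}{\sin(x/2)}\Big|.$$
At those $4B$ frequencies, $|\hat\chi(\xi-\omega)|\gtrsim m\sqrt B$ and $|\hat\chi(\xi+\omega)|\lesssim\sqrt B$. By (16), $\hat p_0(\xi)$ is negligible there. Hence
$$|\hat p_\omega(\xi)|^2\gtrsim\kappa^2m^2B/D^2\asymp\kappa^2/B .$$

Take the single pulse $w=\{0\le s<m/8:\cos(\omega s)\ge1/2\}$, which has $\asymp m$ elements. For $\xi$ in the band and $s\in w$, the phase $\xi s$ is within $\pi/3+\pi/8<\pi/2$ of a multiple of $2\pi$. So $|\hat w(\xi)|\gtrsim m$.

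With $K=3B$ we have $n=4m$, and $S_\pi\gtrsim m$ on the band. Thus $(K,\epsilon)$ is feasible for
$$\epsilon=C\kappa^{-1}\sqrt{B/m}\asymp\frac B{\kappa\sqrt D}\asymp T^{-1/(2d+2)}L^{\alpha+7}.$$
Proposition 1 with $q=p_\omega$ uses $O(DL^3)\le T$ rounds. Since $K^{-1/d}\asymp T^{-1/(2d+2)}$, part 1 follows.

**Step 3: Every Optimizer Fails under $p_0$.** From now on the horizon is $T'$ and the cycle has length $N'$. By (16), all but $O(N'/D_1)=O(L^{\alpha+5})$ frequencies have $|\hat p_0|^2\le T^{-2}$. So $(L^{\alpha+6},\epsilon)$ is infeasible for $p_0$, for every $\epsilon\le1$.

Take $\epsilon=L^{-(\alpha+14)/d}$ and fix the optimizer. The proof of Proposition 2 provides $f\in\mathcal F$, with the oracle of Appendix B.1, such that
$$\mathbb P_{p_0}(\mathcal E)\ge3/4,\qquad\text{where }\mathcal E=\{f^*-f(x^{\rm out})\ge\epsilon/8\}.$$
We keep this $f$ fixed.

**Step 4: The Ripple Goes Unnoticed.** For $|\eta|\le1$, apply Lemma 4 at the law $p_0+\eta\delta_\omega$, with
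$$\dot A_{is}=\delta_\omega(t_i-s)(1+\varsigma_i\theta_s),\qquad a_s=3\kappa,\qquad r\lesssim1/D .$$
Let $y_t^\varsigma$ be the number of arrivals of sign $\varsigma$ at time $t$, divided by the value of $\bar Z_{t,\varsigma}$ under $p_0$. Define
$$\Theta_\omega=\|\delta_\omega*\theta\|^2+\|\delta_\omega*y^+\|^2+\|\delta_\omega*y^-\|^2 .$$
This is a function of the transcript, and it does not depend on $\eta$.

We have $R_i=\varsigma_i(\delta_\omega*\theta)_{t_i}$. Passing from $p_0$ to $p_0+\eta\delta_\omega$ changes $1/\bar Z_{t,\varsigma}$ by $O(|(\delta_\omega*\theta)_t|)$. Correlating a vector with $\delta_\omega$ gives the same norm as convolving it with $\delta_\omega$, and $\|\delta_\omega\|_1\le1$. So under (G3),
$$L\|R\|^2+\|V\|^2\lesssim L^2\Theta_\omega .$$
Since $\kappa^2N'/D\lesssim L^{-6}$, Lemma 4 gives
$$J\lesssim L^2\Theta_\omega+L^{-1}+N'^4\,\mathbb P_{p_0+\eta\delta_\omega}(\mathcal G^c\mid O).$$

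Let
$$\Gamma_\omega(\eta)=\mathbb P_{p_0+\eta\delta_\omega}\big(\mathcal E\cap\{\Theta_\omega\le L^{-3}\}\big).$$
The second derivative of $\mathbb P(O)$ in $\eta$ is at least $-J\,\mathbb P(O)$. Summing over transcripts and using Lemma 3 gives $\Gamma_\omega''\ge-C/L$.

The vectors $\theta$ and $y^\pm$ do not depend on $\omega$. Under $p_0$, their expected squared norms are $O(N')$. By (17) and Parseval's identity,
$$\mathbb E_\omega\mathbb E_{p_0}\Theta_\omega\lesssim\kappa^2N'/D\lesssim L^{-6}.$$
By Markov's inequality, some $\omega$ has $\Gamma_\omega(0)\ge3/4-o(1)$. Then (7) gives $\Gamma_\omega(1)\ge1/2-o(1)$.

Under this law $p_\omega$, the expected simple regret is therefore at least $\epsilon/24=L^{-(\alpha+14)/d}/24$. This proves part 2. ∎
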